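# A Smooth Strongly Convex Loss Controls the Variance of Online Learning Without Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The usual variance bounds for kernel online learning with a non-quadratic loss deteriorate as the regularization parameter tends to zero. We ask whether the modulus of convexity of the loss can replace this parameter. It can if the loss is smooth and the mean iterates stay bounded on the data. With step size $\eta$, every prediction then has variance $O(\eta)$, with a sharp constant, for every kernel and with or without regularization. Its fluctuation is a sum of independent terms up to an error $O(\eta\log(T/\eta))$. Strong convexity alone is not enough: the bound fails for a loss with a corner, and for losses whose second derivatives oscillate between $1/2$ and $3/2$.**

***Index Terms*—Online learning, Strongly convex loss, Variance, Leave-one-out stability**

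## I. INTRODUCTION

Let $X$ be a compact subset of a Euclidean space and $K$ a Mercer kernel on $X$ with $K(x,x)\le1$. Its reproducing kernel Hilbert space $H_K$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $f(x)=\langle f,K_x\rangle$. The samples $z_t=(x_t,y_t)$, $t=1,\dots,T$, are drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$ and $L_Kf=\int f(x)K_x\,d\rho_X$, so that $\|f\|_\rho^2=\langle f,L_Kf\rangle$.

For a convex loss $V:\mathbb R\to\mathbb R_+$ and $0\le\lambda\le1$, let $f_\lambda$ denote a minimizer of $\int V(yf(x))\,d\rho+\frac\lambda2\|f\|^2$ over $H_K$, when one exists. The following algorithm for approximating it was studied in [1,2,3].

**Definition 1.** The online algorithm starts from $f_1=0$ and sets
$$f_{t+1}=f_t-\eta_t\,[\,G_t\,y_tK_{x_t}+\lambda f_t\,],\qquad G_t\in\partial V(y_tf_t(x_t)).\tag{1}$$

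Sheng, Duan and Ye [3] proposed that, if $V$ is strongly convex with modulus $c$, then $c$ can replace $\lambda$ as the source of contraction in (1). For $\eta_t=1/t$ they state $E\|f_{T+1}-f_\lambda\|^2=O(T^{-c/3})$. This statement does not hold. For $V(t)=(1-t)^2$, $y\equiv1$, $K\equiv1/30$ and $\lambda=1/30$, we have
$$f_{T+1}-f_\lambda=-f_\lambda\prod_{t\le T}\Big(1-\frac1{10t}\Big),$$
which gives the order $T^{-1/5}$ although $c=2$. The cause is inequality (11) of [3], where strong convexity supplies only the norm $\|\cdot\|_\rho$.

The proposal does suggest a different question. *Does the modulus of the loss control the random fluctuation of each prediction $f_{T+1}(x)$, whatever the kernel and however small $\lambda$ is?*

From now on the step is a constant $\eta\le1/3$, which may depend on $T$. Put
$$\mu_t=Ef_t,\qquad q=1-\eta\lambda,\qquad \ell=\log(T/\eta),$$
$$\lambda_T=\lambda+\frac1{\eta T},\qquad \mathcal N=1+\operatorname{tr}L_K(L_K+\lambda_T)^{-1}.$$
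For any convex loss, comparing two independent runs and using the monotonicity of $\partial V$ gives
$$E\|f_{T+1}-\mu_{T+1}\|^2\le2\eta^2\sum_{t\le T}q^{2(T-t)}EG_t^2.\tag{2}$$
With bounded gradients this is $O(\eta/\lambda_T)$. The question is whether strong convexity removes the factor $1/\lambda_T$ in each direction.

For least squares it does. Jain et al. [4] bound the covariance of the stationary iterate by a multiple of $\eta I$, and the variance of the averaged iterate is governed by the effective dimension [5,6]. These proofs use the linearity of the recursion.

For other losses, the moment expansions of [7] and the concentration bounds of [8] have constants that depend on the strong convexity of the whole objective. In infinite dimension this is only $\lambda$. Gaussian approximations for a given objective as $\eta\to0$ go back to [9]; see [10,11] for recent versions. Strongly convex scalar losses are treated in [12] with a different algorithm. We know of no analogue of the bound of [4] for (1) with a non-quadratic loss. We prove one, together with a linear representation of the fluctuations.

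**Definition 2.** The loss $V$ is *regular* if $0<V''\le L$ for some $L$ and $V''$ is locally Lipschitz.

A regular loss is strongly convex on bounded intervals. Examples are the least squares and logistic losses. Define
$$H_tf=\int V''(y\mu_t(x))f(x)K_x\,d\rho,\qquad \xi_t=V'(y_t\mu_t(x_t))\,y_tK_{x_t},$$
$$\zeta_1=0,\qquad \zeta_{t+1}=(q-\eta H_t)\zeta_t-\eta(\xi_t-E\xi_t).$$
The operators $H_t$ are deterministic, so $\zeta_{T+1}$ is a sum of independent centered terms.

**Theorem 1.** Let $V$ be regular and $M\ge0$. Put $c=\min_{|a|\le M}V''(a)$ and $\Gamma=\max_{|a|\le M}|V'(a)|$. There are $\epsilon,C>0$, depending only on $V$ and $M$, with the following property. Suppose that
$$\eta\ell^2\le\epsilon,\qquad |\mu_t|\le M\ \text{ on the support of }\rho_X\text{ for }t\le T.\tag{3}$$
Then for every $v\in H_K$,
$$E\langle v,f_{T+1}-\mu_{T+1}-\zeta_{T+1}\rangle^2\le C\eta^2\ell^2\|v\|^2,\tag{4}$$
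$$\operatorname{Var}\langle v,f_{T+1}\rangle\le\Big(\frac{\Gamma^2}{2c}+C\ell\sqrt\eta\Big)\eta\|v\|^2.\tag{5}$$
Moreover, with $\bar f=T^{-1}\sum_{t=2}^{T+1}f_t$,
$$E\|f_{T+1}-\mu_{T+1}\|^2\le C\eta\mathcal N,\qquad E\|\bar f-E\bar f\|_\rho^2\le\frac{C\mathcal N}{T}.\tag{6}$$

Taking $v=K_x$ in (5) answers the question at every $x\in X$, including points outside the support. The constant $\Gamma^2/(2c)$ is optimal: for $K\equiv1$, fair labels, $\lambda=0$ and $V(t)=\frac c2(1-t)^2$, we have $M=0$, $\Gamma=c$ and limiting variance $\eta c/(2-\eta c)$.

The summands of $\zeta_{T+1}(x)$ are bounded by $2\Gamma\eta$. By (4) and Lindeberg's theorem, the standardized prediction is therefore asymptotically normal whenever $\operatorname{Var}f_{T+1}(x)/(\eta\ell)^2\to\infty$. This holds even if $K$, $\rho$, $\lambda$ and $x$ vary with $T$. The second bound in (6) extends the variance estimates of [5,6] to all regular losses.

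The condition on the means in (3) can be verified under a standard assumption, and we then also obtain a learning rate.

**Corollary 1.** Let $V$ be regular and $\|f_\lambda\|\le B$. There are $\epsilon,C>0$, depending only on $V$ and $B$, such that $\eta\ell^2\le\epsilon$ and $\eta^2\le\epsilon\lambda_T$ imply (3) with $M=2B+1$, and
$$E\|f_{T+1}-f_\lambda\|^2\le q^{2T}B^2+C\eta\mathcal N+C\eta^2/\lambda_T.$$

The condition $\eta^2\le\epsilon\lambda_T$ holds for every $\lambda$ if $\eta\le(\epsilon/T)^{1/3}$. For general strongly convex losses, which are the subject of [3], the answer to the question is negative.

**Theorem 2.** Let $K$ be the linear kernel on a Euclidean unit ball.

(i) Let $V(t)=|1-t|+\frac12(1-t)^2$. There are absolute constants $\epsilon,c_1>0$ with the following property. If $\eta\ell^2\le\epsilon$, $\eta T\ge100$ and $\lambda\le\min\{\eta^2,1/(\eta T)\}$, then there are a distribution in the plane and a unit vector $x$ such that $|f_t|\le3$ on the support for all $t\le T$, and
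$$\operatorname{Var}f_{T+1}(x)\ge c_1\eta^2T.$$

(ii) Let $\lambda=0$, $\eta=1/N$ and $T=N^{202}$ for a large integer $N$. There are a $C^\infty$ loss with $V(1)=V'(1)=0$ and $\frac12\le V''\le\frac32$, a distribution, and a unit vector $x$, all depending on $N$, such that $|\mu_t|\le3$ on the support for all $t\le T$, and
$$\liminf_{N\to\infty}\operatorname{Var}f_{T+1}(x)>0.$$

In (i), a single prediction attains the order of (2), so strong convexity gives no gain. Instability of size $\eta\sqrt T$ is known for nonsmooth convex objectives in growing dimension [13]; here the dimension is two and the loss is a fixed strongly convex function. Part (ii) shows that the constants of Theorem 1 cannot depend only on $M$, $\Gamma$ and two-sided bounds for $V''$.

The main step towards Theorem 1 is deterministic. Let $f^s_t$ be the run in which $G_s$ is replaced by zero, so that $f_t^s$ does not depend on $z_s$. The standard stability argument [14] gives $\|f_t^s-f_t\|=O(\eta)$ for each $s$. We show that all these differences together satisfy the Bessel inequality
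$$\sum_s\langle v,f^s_t-f_t\rangle^2\le C\eta\|v\|^2.\tag{7}$$
The proof combines the backward recursion used to estimate the influence of a sample [15], the energy inequality of LMS filtering [16], and Schur's test. Lemma 3 adapts the classical passage from variance inequalities to exponential tails [17] to an inequality that holds only on an event.

## II. PROOFS

Until the proof of Corollary 1, we assume (3) with $\epsilon$ sufficiently small, and $C$ denotes constants depending only on $V$ and $M$. In particular $\eta(L+2\lambda)\le1$. Write
$$u_t=y_tK_{x_t},\qquad e_t=f_t-\mu_t,\qquad \Delta_t^s=f_t^s-f_t,\qquad d_{ts}=\langle\Delta_t^s,u_t\rangle.$$
Then $\Delta_t^s=0$ for $t\le s$, and
$$\Delta^s_{s+1}=\eta G_su_s,\qquad \Delta^s_{t+1}=q\Delta_t^s-\eta h_t^sd_{ts}u_t\quad(t>s),\tag{8}$$
where $h_t^s$ is the mean of $V''$ between $\langle f_t,u_t\rangle$ and $\langle f_t^s,u_t\rangle$.

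**Lemma 1.** If $\|u\|\le1$ and $0\le h\le L$, then
$$\|qg-\eta h\langle g,u\rangle u\|^2\le\|g\|^2-\eta h\langle g,u\rangle^2.\tag{9}$$
For every sample, $\|f_t\|\le CT$, $|G_t|\le CT$ and $\|\Delta_t^s\|\le\eta|G_s|$.

*Proof.* Expanding the square and using $2q-\eta L\ge1$ gives (9). Since $G_t=V'(0)+h\langle f_t,u_t\rangle$ for some $h\in[0,L]$, we get $\|f_{t+1}\|\le\|f_t\|+\eta|V'(0)|$. This bounds $f_t$ and $G_t$. The last claim follows from (8) and (9). ∎

**Lemma 2.** Fix a sample with $|f_t(x_t)|\le M+1$ for $t\le n$. Then $\|\Delta_t^s\|\le C\eta$ and (7) hold for $t\le n+1$. Also, for all real $b_1,\dots,b_n$,
$$\sum_s\Big(\sum_{t\le n}b_td_{ts}\Big)^2\le C|b|^2,\qquad \sum_s\Big(\sum_{t\le n}|b_t|d_{ts}^2\Big)^2\le C\eta^2|b|^2,\tag{10}$$
where $|b|^2=\sum_tb_t^2$.

*Proof.* We have $|G_s|\le C$ for $s\le n$, so $\|\Delta_t^s\|\le C\eta\le1$. Put $h_t=V''(\langle f_t,u_t\rangle)$ and $c_0=\min_{|a|\le M+2}V''(a)$. Then $h_t,h_t^s\ge c_0$ and $|h_t^s-h_t|\le C|d_{ts}|$. Summing (9) along (8) gives
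$$\sum_{t\le n}d_{ts}^2\le\eta G_s^2/c_0\le C\eta.$$

Let $A$ be the least number such that $\sum_s\langle v,\Delta_t^s\rangle^2\le A^2\|v\|^2$ for all $v$ and all $t\le n+1$. It is finite, and $\sum_sd_{ts}^2\le A^2$. By the Cauchy–Schwarz inequality,
$$\sum_s\Big(\sum_t|b_t|d_{ts}^2\Big)^2\le\sum_s\Big(\sum_td_{ts}^2\Big)\Big(\sum_tb_t^2d_{ts}^2\Big)\le C\eta A^2|b|^2.\tag{11}$$

For $m\le n$, define backwards
$$v_{m+1}=v,\qquad a_t=\langle v_{t+1},u_t\rangle,\qquad v_t=qv_{t+1}-\eta h_ta_tu_t+b_tu_t.$$
Telescoping $\langle v_t,\Delta_t^s\rangle$ with (8) gives, for $s\le m$,
$$\langle v,\Delta_{m+1}^s\rangle+\sum_{t\le m}b_td_{ts}=\eta G_sa_s-\eta\sum_{s<t\le m}(h_t^s-h_t)a_td_{ts}.$$
The sequence $a$ does not depend on $s$. By (11), the Euclidean norm in $s$ of the left side is therefore at most
$$C\eta\,(1+\sqrt\eta A)\,|a|.\tag{12}$$

First take $b=0$. Then (9) gives $\eta c_0|a|^2\le\|v\|^2$. Hence $A\le C\sqrt\eta+C\eta A$, and so $A\le C\sqrt\eta$. This proves (7) and, by (11), the second bound in (10).

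Next take $v=0$ and $m=n$. By (9),
$$\|v_t\|^2\le\|v_{t+1}\|^2-\eta c_0a_t^2+2|a_tb_t|+b_t^2.$$
Summation gives $\eta c_0|a|^2\le2|a||b|+|b|^2$, so $\eta|a|\le C|b|$. Now (12) gives the first bound in (10). ∎

We next show that the hypothesis of Lemma 2 holds with high probability.

**Lemma 3.** There is $r\le C\ell\sqrt\eta\le1$ such that the event $\Omega=\{|e_t(x_t)|\le r\text{ for all }t\le T\}$ satisfies $P(\Omega^c)\le58(\eta/T)^{10}$. Moreover $Ee_t(x)^2\le C\eta$ for all $x\in X$ and $t\le T$.

*Proof.* Let $w=C\eta$ be the constant in (7). Put $\beta=1/(10\sqrt w)$ and $\Theta=(T/\eta)^{12}$, and define $r$ by $\exp(\beta r)=\Theta^3$. Let $\Omega_n$ be the event that $|e_t(x_t)|\le r$ for $t\le n$. Lemma 2 applies on $\Omega_n$. We prove by induction that
$$P(\Omega_n^c)\le58T^2/\Theta.\tag{13}$$
This is trivial for $n=0$. Suppose it holds for $n-1$. The Efron–Stein inequality (see the Appendix) and Lemmas 1 and 2 give
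$$Ee_t(x)^2\le w+C\eta^2T^3P(\Omega_{n-1}^c)\le2w\qquad(t\le n).\tag{14}$$

Let $\psi(a)=\exp(\frac\beta2\min\{|a|,r\})$. For $m\le n$, consider $U=(\psi\circ e_t)_{t\le m}$ in the Hilbert space $L^2(\rho_X)^m$, whose norm we denote by $\|\cdot\|_*$. Set
$$S_m=\|U\|_*^2,\qquad \chi=\min\{1,\Theta/S_m\},\qquad \Phi=\chi U,$$
$$W_m=\|\Phi\|_*^2=\min\{S_m,\Theta^2/S_m\}.$$
A superscript $s$ means that $e_t$ is replaced by $f_t^s-\mu_t$. The numbers $S_m$ increase with $m$, and $S_1=1$. By Markov's inequality,
$$P\big(|e_t(x_t)|>r\mid z_1,\dots,z_{t-1}\big)\le S_t/\Theta^3.\tag{15}$$

By (14) and Chebyshev's inequality, each value $\phi=\chi\psi(e_t(x))$ exceeds $2$ with probability at most $1/4$. Thus $E\phi\le2+\frac12(E\phi^2)^{1/2}$, which gives $E\phi^2\le16+2\operatorname{Var}\phi$. Integrating over $x$, summing over $t$ and applying Efron–Stein, we get
$$EW_m\le16T+2\sum_{s<m}E\|\Phi^s-\Phi\|_*^2.\tag{16}$$

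On $\Omega_{m-1}$ we have $\beta\|\Delta_t^s\|\le\log2$ for $t\le m$. Hence $S_m^s\ge S_m/2$, $\chi^s\le2\chi$, and
$$|\psi(e_t^s(x))-\psi(e_t(x))|\le\beta|\Delta_t^s(x)|\,\psi(e_t(x)).$$
Since $\chi$ is nonincreasing and $\chi S_m$ is nondecreasing in $S_m$,
$$\chi\chi^s\|U^s-U\|_*^2-\|\Phi^s-\Phi\|_*^2=(\chi^s-\chi)(\chi S_m-\chi^sS_m^s)\ge0.$$
Together with (7), this gives $\sum_s\|\Phi^s-\Phi\|_*^2\le2\beta^2wW_m=W_m/50$ on $\Omega_{m-1}$.

Outside $\Omega_{m-1}$, let $t<m$ be the first index with $|e_t(x_t)|>r$. Then $\Omega_{t-1}$ holds, so $S_m^s\ge S_t^s\ge S_t/2$ for every $s$. As $\Phi$ and $\Phi^s$ are nonnegative,
$$\|\Phi^s-\Phi\|_*^2\le W_m+W_m^s\le3\Theta^2/S_t.$$
By (15), these outcomes contribute at most $3T^2/\Theta\le1$ to the sum in (16). Therefore $EW_m\le19T$.

For $m\ge2$, on $\Omega_{m-1}$, (14) also gives
$$\|e_m-qe_{m-1}\|\le\eta|G_{m-1}|+\eta E|G_{m-1}|\le C\eta,$$
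and hence $S_m\le3S_{m-1}$.

Suppose $\Omega_n$ first fails at time $t$. Either $S_t\le\Theta$, or the first $m\le t$ with $S_m>\Theta$ has $S_m\le3\Theta$ and thus $W_m\ge\Theta/3$. By (15) and Markov's inequality,
$$P(\Omega_n^c)\le T/\Theta^2+57T^2/\Theta.$$
This proves (13), and the lemma follows from (13) and (14). ∎

**Lemma 4.** Let $\phi_1=0$ and let $\phi_2,\dots,\phi_{T+1}\in H_K$ be deterministic. Define
$$p_{T+1}=\phi_{T+1},\qquad p_t=(q-\eta H_t)p_{t+1}+\phi_t,$$
and put $b_t=\langle p_{t+1},u_t\rangle$ and $\Sigma=\sum_{t\le T}\|p_{t+1}\|_\rho^2$. Then
$$E\Big(\sum_t\langle\phi_t,\zeta_t\rangle\Big)^2\le\Gamma^2\eta^2\Sigma,\tag{17}$$
$$E\Big(\sum_t\langle\phi_t,e_t-\zeta_t\rangle\Big)^2\le C\eta^3\ell^2\Sigma+C\eta^2T^4E\big[1_{\Omega^c}|b|^2\big].\tag{18}$$

*Proof.* The sum in (17) equals $-\eta\sum_t\langle p_{t+1},\xi_t-E\xi_t\rangle$, so (17) follows from independence.

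Put $m_t=\langle\mu_t,u_t\rangle$, $\hat e_t=\langle e_t,u_t\rangle$, and
$$R_t(a)=V'(m_t+a)-V'(m_t)-V''(m_t)a,$$
$$D_t=V''(m_t)\hat e_tu_t-H_te_t,\qquad Y=\sum_tb_tR_t(\hat e_t).$$
Subtracting the recursions for $\mu_t$ and $\zeta_t$ from (1), and using $Ee_t=0$, we obtain
$$\sum_t\langle\phi_t,e_t-\zeta_t\rangle=-\eta\sum_t\langle p_{t+1},D_t\rangle-\eta(Y-EY).$$
The $D_t$ are martingale differences. Since $e_t$ is independent of $z_t$, Lemma 3 gives $E\langle p_{t+1},D_t\rangle^2\le C\eta\|p_{t+1}\|_\rho^2$.

The variable $Y^s=\sum_{t\ne s}b_tR_t(\hat e_t+d_{ts})$ does not depend on $z_s$. On $\Omega$ we have $|R_t'(\hat e_t)|\le Cr$, and Taylor's formula gives
$$|Y^s-Y|\le Cr^2|b_s|+\Big|\sum_tb_tR_t'(\hat e_t)d_{ts}\Big|+C\sum_t|b_t|d_{ts}^2.$$
By (10), $\sum_s(Y^s-Y)^2\le C\eta\ell^2|b|^2$ on $\Omega$. By Lemma 1, the same sum is always at most $CT^4|b|^2$. Since $E|b|^2=\Sigma$, the Efron–Stein inequality gives (18). ∎

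**Proof of Theorem 1.** Since $cL_K\preceq H_t\preceq L\,L_K$,
$$\|(q-\eta H_t)p\|^2\le q^2\|p\|^2-\eta c(2q-\eta L)\|p\|_\rho^2.\tag{19}$$
Take $\phi_{T+1}=v$ and all other $\phi_t$ zero. Then $|b|^2\le T\|v\|^2$, and summing (19) gives
$$\eta\Sigma\le\frac{\|v\|^2}{c(2q-\eta L)}.\tag{20}$$
Now (18) and Lemma 3 give (4). Adding (17) by Minkowski's inequality gives (5).

For (6) we need a second estimate of $\Sigma$. For general $\phi_t$, put $\tilde p_t=\sum_{j\ge t}q^{j-t}\phi_j$ and $g_t=p_t-\tilde p_t$. Then $g_{T+1}=0$ and $g_t=qg_{t+1}-\eta H_tp_{t+1}$. Expanding the square and applying Cauchy–Schwarz to the form $H_t$ gives
$$\|g_t\|^2\le\|g_{t+1}\|^2-\tfrac\eta2\langle p_{t+1},H_tp_{t+1}\rangle+2\eta\langle\tilde p_{t+1},H_t\tilde p_{t+1}\rangle.$$
Consequently
$$\Sigma\le\frac{4L}c\sum_{t\le T}\|\tilde p_{t+1}\|_\rho^2.\tag{21}$$

Let $(v_j)$ be an orthonormal basis of $H_K$ with $L_Kv_j=\sigma_jv_j$, and note that $\sum_{i<T}q^i\le2/(\eta\lambda_T)$. For the last iterate take $v=v_j$ above. Then (20) and (21) give
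$$\eta^2\Sigma\le C\eta\min\{1,\sigma_j/\lambda_T\}.$$

For the average take $\phi_t=\sqrt{\sigma_j}\,v_j/T$ for $2\le t\le T+1$. Then (21) gives $\eta^2\Sigma\le C\sigma_j^2/(T\lambda_T^2)$. Also, by (19),
$$\eta c\Sigma\le\sum_{t=2}^{T+1}\big(\|p_t\|^2-\|p_t-\phi_t\|^2\big)\le\frac2T\sum_{t=2}^{T+1}\|p_t\|_\rho\le2\sqrt{\Sigma/T}.$$
Thus $\eta^2\Sigma\le CT^{-1}\min\{1,\sigma_j/\lambda_T\}$.

In both cases $p_{t+1}$ is the image of $v_j$ under a contraction that does not depend on $j$. Hence the sum of $|b|^2$ over $j$ is at most $T$. Summing (17) and (18) over $j$ and using Lemma 3 proves (6). ∎

**Proof of Corollary 1.** Let $M=2B+1$, and suppose $\|\mu_j\|\le M$ for $j\le t$. Lemma 3 with horizon $t$ gives $Ee_t(x)^2\le C\eta$. Since $|R_t(a)|\le Ca^2$ for all $a$,
$$\mu_{t+1}=q\mu_t-\eta\int\big[V'(y\mu_t(x))+\kappa(x,y)\big]yK_x\,d\rho,\qquad|\kappa|\le C\eta.$$
Put $g=\mu_t-f_\lambda$. The optimality condition for $f_\lambda$ yields
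$$\mu_{t+1}-f_\lambda=(q-\eta\tilde H)g-\eta\int\kappa\,yK_x\,d\rho,$$
where $cL_K\preceq\tilde H\preceq L\,L_K$. As in (19), and using $\|\tilde Hg\|_\rho\le L\|g\|_\rho$,
$$\|\mu_{t+1}-f_\lambda\|^2\le q^2\|g\|^2-\eta c\|g\|_\rho^2+C\eta^2\|g\|_\rho+C\eta^4\le q^2\|g\|^2+C\eta^3.$$
Iteration gives
$$\|\mu_{t+1}-f_\lambda\|^2\le q^{2t}B^2+C\eta^2/\lambda_T\le(B+1)^2.$$
So $\|\mu_{t+1}\|\le M$, which completes the induction. Adding the first bound in (6) proves the corollary. ∎

**Proof of Theorem 2.** All labels are $+1$, and $\omega$ denotes a fair sign drawn afresh at each step. Other new notation is local to each part, and all constants are absolute.

*(i)* We construct two long-lived oscillations about the corner, only one of which moves the second coordinate.

Put $\gamma=\eta/4$ and $\delta=1/(100\sqrt T)$. With probability $1/T$ the input is a *kick* $(\upsilon,0)$, with $\upsilon$ uniform on $[3/4,1]$. Otherwise it is the *ordinary* input $(\frac12(1+\omega\gamma/4),\,\omega\delta)$. Write $f_t=(2+2\gamma s_t,\,B_t)$ and $\kappa=\delta B/\gamma$. At an ordinary step, the margin $m$ and the next state satisfy
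$$m-1=\gamma\Big[s+\omega\Big(\frac{1+\gamma s}4+\kappa\Big)\Big],$$
$$s'=s-(1+\omega\gamma/4)G+O(\gamma^2),\qquad B'=qB-\eta\delta\omega G.$$
Here $G=\sigma+m-1$ and $\sigma=\operatorname{sgn}(m-1)$, with any $\sigma\in[-1,1]$ allowed at $m=1$.

By induction, $-1/\gamma\le s\le2$, $|G|\le3$ and $|\kappa|\le12\delta^2T=0.0012$. Indeed, an ordinary step raises $s$ by an amount in $[0.9,2.1]$ if $s\le-1/3$. It lowers $s$ by $1+O(\gamma)$ if $s\ge1/3$, and moves it by at most $1.1$ otherwise. A kick moves the first coordinate by $O(\eta)$, upwards if that coordinate is below $1$ and downwards if it is above $4/3$. It follows that $|f_t|\le3$ on the support. In the absence of kicks, $|s|\le2$ from time $5/\eta$ on.

With probability bounded below, there is exactly one kick, at a time $t_0\in[T/4,T/2]$. Condition on this event, on $t_0$, and on the samples before $t_0$. The kick sends $s$ to $s-4\upsilon^2+O(\gamma)$, and $4\upsilon^2$ has density at least $1/2$ on $[9/4,4]$. For each $p\in\{1/2,-1/8\}$, the number $s-4\upsilon^2$ is therefore within $1/40$ of $p+\mathbb Z$ with probability bounded below. In that case $|s-p|\le1/20$ after at most seven more steps.

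For $|s|\le2$ an ordinary step reads
$$s'=s-\sigma-\gamma s-\gamma\omega\Big(\frac{\sigma+1}4+\kappa\Big)+O(\gamma^2).$$
Suppose $|s-p|\le1/10$. The next two values of $\sigma$ are $(1,-1)$ if $p=1/2$. They are $(\omega,-\omega)$ if $p=-1/8$, where $\omega$ is the sign drawn at the first of the two steps. In both cases, two steps give
$$s''-p=(1-2\gamma)(s-p)+\gamma\chi+O(\gamma^2),$$
where $|\chi|\le3$ and $\chi$ has conditional mean zero. Set $\chi=0$ after the first exit from $|s-p|\le1/10$, and apply Azuma's inequality to each sum $\gamma\sum_{j\le k}(1-2\gamma)^{k-j}\chi_j$. The two-step chain exits before time $T$ with probability at most $2T\exp(-c_2/\gamma)$ for some $c_2>0$. This is at most $1/4$ for small $\epsilon$.

Before an exit, $B'=qB-\eta\delta(\omega\sigma+O(\gamma))$. The product $\omega\sigma$ equals $1$ at the first step of each pair when $p=-1/8$. In every other case it has conditional mean zero. Since $q^T\ge1/4$, Chebyshev's inequality shows that, with conditional probability at least $1/2$,
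$$B_{T+1}=q^{T+1-t_0}B_{t_0}-\eta\delta\big(Q_p+O(\sqrt T+\gamma T)\big),$$
where $Q_{1/2}=0$ and $Q_{-1/8}\ge T/20$. So $B_{T+1}$ falls, with conditional probability bounded below, in each of two sets at distance at least $\eta\delta T/40$. The law of total variance gives the claim for $x=(0,1)$.

*(ii)* Here an oscillating loss detects a random quantity modulo one and amplifies it. Put
$$h=N^{-100},\quad d=N^{50},\quad p=N^{-8},\quad\alpha=N^{-10},\quad\delta=N^{-2}.$$
Let $\sigma(a)=a+\sin(2\pi a)/(4\pi)$, and define $V$ by $V(1)=0$ and $V'(1+a)=h\sigma(a/h)$. Then $\frac12\le V''\le\frac32$ and $V'(0)=-1$.

The inputs lie in $\mathbb R\times\mathbb R^d\times\mathbb R$. With probability $N^{16}/T$ the input is *rare* and equals $(0,\omega\mathbf e_i,0)$, where $\mathbf e_i$ is a uniformly chosen basis vector. Otherwise it is the *ordinary* input $(\alpha,\,\omega Nhg,\,\omega Nh\delta)$, where the $g_i+p$ are independent Bernoulli variables with mean $p$.

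Let $k_t\in\mathbb Z^d$ be the sum of the vectors $\omega\mathbf e_i$ seen before time $t$, and let $S_t$ be the sum of its coordinates. Write
$$f_t=\big((1+hb_t)/\alpha,\ \eta(k_t+\varepsilon_t),\ \eta\theta_t\big).$$
Put $a=\langle g,k+\varepsilon\rangle+\delta\theta$, $\kappa=N^{-21}$ and $\nu=N^3/T$. An ordinary step has margin $1+h(b+\omega a)$. Since $\sigma$ is odd, it gives
$$b'=b-\kappa\sigma(b+\omega a),\qquad \varepsilon'=\varepsilon-\nu\sigma(a+\omega b)g,\qquad\theta'=\theta-\nu\delta\sigma(a+\omega b).$$
A rare step leaves $b$ and $\theta$ fixed and changes $\varepsilon$ by at most $|(k+\varepsilon)_i|$.

Let $|\cdot|_2$ denote the root mean square. We show by induction that
$$|\varepsilon_t|_2\le2N^3,\qquad|\theta_t|_2\le N.$$
Assume this up to time $t$. As $|k|_2\le N^8$, we have $|k+\varepsilon|_2\le(1+o(1))N^8$ and $Ea^2\le2N^8$.

Averaging over $\omega$ gives $E_\omega[b\,\sigma(b+\omega a)]\ge b^2/2$ and $E_\omega\sigma(b+\omega a)^2\le3(a^2+b^2)$. Since $b_1=-1/h$, it follows that
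$$Eb_j^2\le h^{-2}(1-\kappa/2)^{j-1}+12N^{-13}\qquad(j\le t).$$
Consequently
$$\nu\sum_{j\le t}|b_j|_2=o(1),\qquad\nu\sum_{j\le t}E\sigma(a_j+\omega_jb_j)^2=O(N^{22}).$$

Split the increments of $\varepsilon$ and $\theta$ into conditional means and martingale differences. The martingale parts from ordinary steps have total mean square $O(\nu dN^{22})=o(1)$. For rare steps, the conditional means contribute $O(N^{24}/\sqrt d)=o(1)$ in root mean square, and the martingale part has mean square $O(N^{32}/d)=o(1)$.

The vector $g$ is centered with covariance $p(1-p)I$, so
$$\|E_{g,\omega}[\sigma(a+\omega b)g]\|\le p\|k+\varepsilon\|+\sqrt p.$$
Summing gives $|\varepsilon_{t+1}|_2\le(1+o(1))N^3$.

Next, $\langle g,k\rangle\equiv-pS\pmod1$ for every value of $g$. Therefore
$$E_{g,\omega}\sigma(a+\omega b)=-\frac{\sin(2\pi pS)}{4\pi}+O\big(\sqrt p\,\|\varepsilon\|+\delta|\theta|+|b|\big).$$
As $\nu\delta=N/T$, we obtain
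$$\Big|\,\theta_{t+1}-\frac N{4\pi T}\sum_{j\le t}\sin(2\pi pS_j)\Big|_2=O(1).\tag{22}$$
This completes the induction.

At a rare input, symmetry of the coordinates gives $|\mu_t|\le\eta|k_t+\varepsilon_t|_2/\sqrt d\le1$. At an ordinary input,
$$|\mu_t|\le1+h\big(|b_t|_2+\sqrt d\,|k_t+\varepsilon_t|_2+\delta|\theta_t|_2\big)\le2+o(1).$$

Finally, $pS_j$ is a symmetric random walk with jumps of size at most $p$ and total variance one. Take $x=(0,0,1)$, so that $f_{T+1}(x)=\theta_{T+1}/N$. By (22) and the invariance principle, its variance converges to that of $\frac1{4\pi}\int_0^1\sin(2\pi\mathcal B_u)\,du$, where $\mathcal B$ is Brownian motion. This variance is positive, because the integral is a continuous nonconstant functional and Wiener measure has full support. ∎

## APPENDIX: RESULTS FROM PROBABILITY

*Efron–Stein inequality* ([18], Theorem 3.1). Let $F$ be a square integrable function of independent variables $z_1,\dots,z_T$. For each $s$, let $F^s$ be a square integrable function of the variables other than $z_s$. Then $\operatorname{Var}F\le\sum_sE(F-F^s)^2$.

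*Azuma's inequality* [19]. If $X_j$ are martingale differences with $|X_j|\le a_j$ for constants $a_j$, then
$$P\Big(\Big|\sum_jX_j\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_ja_j^2}\Big).$$

*Invariance principle* [20]. Suppose each row of a triangular array consists of independent, identically distributed, centered variables with total variance one, bounded by constants that tend to zero. Then the linearly interpolated partial sums converge in law in $C[0,1]$ to Brownian motion.
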